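# Sharp Limits of Log-Sum AMP with Adaptive Smoothing at Low Density or Wide Dynamic Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far approximate message passing (AMP) with the log-sum penalty and adaptive smoothing can be improved. We analyze its state evolution for i.i.d. Gaussian measurements, in the limit where every octave of amplitudes contains a vanishing fraction of the signal components. This limit covers low signal density, and also wide dynamic range at fixed density. We obtain a formula for the exact-recovery threshold, uniformly over amplitude distributions. A matching lower bound holds for every parameter schedule that keeps the proximal operator continuous, even with an added ridge term. If the amplitude density is unimodal at zero, the threshold exceeds that of Bayes-optimal AMP by an asymptotic factor of at most $2\pi/\sqrt3-2\approx1.63$. For arbitrary amplitudes, the same bound holds after adding the signal density. An explicit family attains this factor, while the corresponding ratio for $\ell_1$ minimization diverges. With a sufficiently damped susceptibility update, the comparison extends to the effective noise of the iterates at every measurement-noise level. A different continuous thresholding rule brings the factor arbitrarily close to one.

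## I. Introduction

Compressed sensing reconstructs a sparse vector from fewer linear measurements than it has components [1], [2]. The data are
$$\boldsymbol y=\boldsymbol A\boldsymbol x^0+\boldsymbol w,\qquad \boldsymbol A\in\mathbb R^{M\times N},$$
and a method is judged by the measurement rate $\alpha=M/N$ that it needs. For Gaussian $\boldsymbol A$ and noiseless data, $\ell_1$ minimization needs $\alpha\sim2\rho\log(1/\rho)$ as the signal density $\rho$ tends to zero, whatever the nonzero amplitudes are [3].

Nonconvex penalties can exploit differences between amplitudes, because they shrink large components less. A standard example is the log-sum penalty [4],
$$R(x;\varepsilon)=\log(1+|x|/\varepsilon).$$
The proximal operator of $\lambda R$ is continuous exactly when $\varepsilon\ge\sqrt\lambda$ [5]. Morita, Ricci-Tersenghi, and Ohzeki [6] proposed *adaptive smoothing*, which runs AMP at the edge of this range. Morita and Ohzeki [7] extended it to noisy data and to the alternating direction method of multipliers (ADMM). Both papers evaluate state evolution (SE) numerically for Gaussian amplitudes and find a threshold below that of $\ell_1$. The open directions in [7] include the dependence on the noise level, the ADMM schedule, and the addition of an $\ell_2$ term.

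Nonconvexity control has also been studied for other penalties [8]. Rigorous analyses of nonconvex AMP have mainly used the least favorable amplitude distribution, for which the gain over $\ell_1$ is small [9], [10]. For a given distribution, the natural benchmark is Bayes-optimal AMP, which is optimal among first-order methods [11], [12]. Convex penalties can fall short of it [13], and one can try to approach it by learning the prior [14]. We ask how close a single fixed thresholding rule comes to it for all distributions at once.

The closest asymptotic result is that of Takeuchi [15], who analyzed Bayesian AMP at sublinear sparsity with a fixed amplitude distribution. In that setting the Bayes risk reduces to a truncated second moment, and our Lemma 4 is a uniform counterpart of this fact. The benefit of dynamic range for sequential detection appears in [16], and the use of thresholds near $\sqrt{2\log(1/\rho)}$ is classical [17]. We are not aware of an earlier sharp comparison between a fixed penalty and Bayes-optimal AMP that is uniform over amplitude distributions.

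This paper makes three contributions. All concern SE in the limit described in Sec. II-A, and all involve the constant
$$C_*=\frac{2\pi}{\sqrt3}-2=1.6275\ldots$$
First, we find the threshold of adaptive smoothing and prove that no continuous log-sum schedule, with or without a ridge term, improves it to leading order. Second, we show that for unimodal amplitudes its worst-case ratio to the Bayes-optimal threshold tends to exactly $C_*$ as $\rho\to0$. At any fixed density, we also construct signals for which both thresholds approach the information-theoretic limit $\rho$, with excesses in the ratio $C_*$. Third, we prove that the damped algorithm attains its threshold up to a factor that tends to one with the damping step, and we extend the comparison to noisy data.

## II. Preliminaries

### A. Problem Setting

The entries of $\boldsymbol A$ are i.i.d. $\mathcal N(0,1/N)$, and those of $\boldsymbol w$ are i.i.d. $\mathcal N(0,\sigma^2)$. The components of $\boldsymbol x^0$ are independent copies of
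$$X\sim(1-\rho)\delta_0+\rho G,\qquad 0<\rho\le\bar\rho,$$
where $\bar\rho<1$ is fixed and $G(\{0\})=0$. We take $G$ sub-Gaussian so that the cited limit theorems apply; none of our estimates depends on its tails. We call $G$ *unimodal* if it has a density that is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. Throughout, $Z$ is an independent standard normal variable with density $\phi$.

For $\theta>0$, define
$$T(\theta)=\mathbb P(|X|>\theta),\qquad H(\theta)=\theta^{-2}\,\mathbb E[X^2;|X|\le\theta],$$
and set
$$\omega=\sup_\theta H(\theta),\qquad L=2\log(1/\omega),\qquad c_\pm=\sqrt L\pm2L^{1/4}.$$
We have $\omega\le\rho$. Moreover, $\omega$ lies between $1/4$ and $4/3$ times the largest probability of an octave $\{\theta/2<|X|\le\theta\}$.

Unless stated otherwise, $o(\cdot)$ refers to $\omega\to0$ and is **uniform over all such priors**. In particular, our results hold as $\rho\to0$ with $G$ depending arbitrarily on $\rho$.

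### B. Adaptive Smoothing and Bias Profiles

A *profile* is an odd, locally absolutely continuous function $b$ that equals $u$ on $[0,1]$, is nonincreasing on $[1,\infty)$, and satisfies, for some $K$,
$$\frac1{Ku}\le b(u)\le\frac1u\quad(u\ge1),\qquad |b'(u)|\le\frac K{u^2}\quad(u\ge2).\tag{1}$$
It defines a thresholding rule, a mean squared bias, and a constant:
$$\eta_\theta(h)=h-\theta\,b(h/\theta),\qquad B(\theta)=\mathbb E\,b(X/\theta)^2,\qquad C_b=2\int_0^\infty b(u)^2\,\frac{du}u .$$
Error terms may depend on the profile.

Adaptive smoothing takes $\varepsilon=\sqrt\lambda=\theta$. The proximal operator then vanishes on $[-\theta,\theta]$, and for $h>\theta$ its value $v$ solves $h=v+\theta^2/(v+\theta)$. It is therefore $\eta_\theta$ for the *log-sum profile* $b_*$, determined by
$$b_*(u)+1/b_*(u)=u+1,\qquad 0<b_*(u)\le1\qquad(u\ge1).$$
Since $u\le1/b_*\le u+1$ and $b_*'=-b_*^2/(1-b_*^2)$, condition (1) holds with $K=2$. Substituting $s=b_*(u)$ gives
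$$C_{b_*}=1+2\int_0^1\frac{s-s^3}{s^2-s+1}\,ds=1+2\int_0^1\left(\frac{s+1}{s^2-s+1}-s-1\right)ds=C_*.$$

We also use the profiles
$$b_p(u)=\frac1{1+p(u-1)}\quad(u\ge1),\qquad p\ge1.\tag{2}$$
Their rules are Lipschitz continuous, and $C_{b_p}\le1+2\int_1^\infty b_p^2\,du=1+2/p$.

The thresholds will be expressed through
$$\Lambda_b=\sup_\theta\{LB(\theta)+T(\theta)\},\qquad \Lambda_0=\sup_\theta\{LH(\theta)+T(\theta)\}.$$
We write $\Lambda_*=\Lambda_{b_*}$. Note that $\max(\rho,\omega L)\le\Lambda_0\le\rho+\omega L$.

The next lemma explains the role of $C_b$: the squared bias of $\eta_\theta$ is a mixture of the squared biases of hard thresholding at higher levels.

**Lemma 1.** *For every profile there is a random variable $W\ge1$, with a law depending only on $b$, such that $\mathbb EW^2=C_b$ and*
$$B(\theta)=\mathbb E[W^2H(W\theta)],\qquad T(\theta)\le\mathbb E\,T(W\theta)+B(\theta).\tag{3}$$
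*Moreover, $H\le B\le C_b\omega$, the function $\theta^2B(\theta)$ is nondecreasing and at most $\mathbb EX^2$, and*
$$\Lambda_0\le\Lambda_b\le\Lambda_0+(C_b-1)\omega L+C_b\omega.\tag{4}$$

*Proof.* Take $W$ independent of $X$ with $\mathbb P(W\ge u)=b(u)^2/u^2$ for $u>0$. Then $W\ge1$, $\mathbb EW^2=C_b$, and
$$\theta^2B(\theta)=\mathbb E[X^2;|X|\le W\theta].$$
This gives the identity in (3) and the stated properties of $B$. The inequality in (3) follows by averaging $T(\theta)-T(W\theta)\le W^2H(W\theta)$. Finally, (3) gives
$$LB(\theta)+T(\theta)\le\mathbb E[LH(W\theta)+T(W\theta)]+L\,\mathbb E[(W^2-1)H(W\theta)]+B(\theta),$$
which proves (4). ∎

### C. Approximate Message Passing and State Evolution

Given denoisers $f_t$, AMP [18] starts from $\hat{\boldsymbol x}^{[0]}=\boldsymbol0$, $\boldsymbol z^{[0]}=\boldsymbol y$ and iterates
$$\boldsymbol h^{[t]}=\hat{\boldsymbol x}^{[t]}+\alpha^{-1}\boldsymbol A^\top\boldsymbol z^{[t]},\quad \hat{\boldsymbol x}^{[t+1]}=f_t(\boldsymbol h^{[t]}),\quad \boldsymbol z^{[t+1]}=\boldsymbol y-\boldsymbol A\hat{\boldsymbol x}^{[t+1]}+k_t\boldsymbol z^{[t]},$$
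where $k_t=M^{-1}\sum_if_t'(h_i^{[t]})$. Its SE is
$$E_0=\mathbb EX^2,\qquad \tau_t^2=\frac{\sigma^2+E_t}\alpha,\qquad E_{t+1}=\mathbb E\big(f_t(X+\tau_tZ)-X\big)^2.\tag{5}$$
For Lipschitz denoisers and fixed $t$, as $N\to\infty$ the empirical law of $(x_i^0,h_i^{[t]})$ converges to that of $(X,X+\tau_tZ)$, and the mean squared error (MSE) converges to $E_t$ [19]. Our noise term $\sigma^2/\alpha$ is written as $\sigma^2$ in [7]. We keep the factor $1/\alpha$ because we compare different measurement rates.

Adaptive smoothing uses $f_t=\eta_{\theta_t}$ with
$$\theta_t^2=\frac{\chi_t+\lambda_{\rm pen}}\alpha,\qquad \chi_{t+1}=(1-\gamma)\chi_t+\gamma(\chi_t+\lambda_{\rm pen})k_t.\tag{6}$$
Here $\chi_t$ is the susceptibility and $\lambda_{\rm pen}\ge0$ is the regularization parameter. The recursion in [7] has $\gamma=1$. A step $\gamma<1$ damps it without changing its fixed points. In SE, $E_{t+1}=\tau_t^2\mathcal R(\tau_t,\theta_t)$ and $k_t=\mathcal D(\tau_t,\theta_t)/\alpha$, where
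$$\mathcal R(\tau,\theta)=\tau^{-2}\,\mathbb E\big(\eta_\theta(X+\tau Z)-X\big)^2,$$
$$\mathcal D(\tau,\theta)=\mathbb E\,\eta_\theta'(X+\tau Z)=\tau^{-1}\mathbb E[Z\eta_\theta(X+\tau Z)].$$

Our theorems are statements about these scalar recursions. The implementation in [7] uses $\varepsilon=\sqrt\lambda+\Delta_\varepsilon$ with a tiny $\Delta_\varepsilon>0$, which makes the denoiser Lipschitz. By dominated convergence and the last expression for $\mathcal D$, its SE converges to ours at each fixed $t$ as $\Delta_\varepsilon\to0$.

### D. Bayes-Optimal Benchmark

Let $\operatorname{mmse}(\tau)=\mathbb E(X-\mathbb E[X\mid X+\tau Z])^2$. With $\sup\emptyset=0$, define
$$\tau_{\rm B}(\alpha,\sigma)=\sup\{\tau>0:\sigma^2+\operatorname{mmse}(\tau)\ge\alpha\tau^2\},\qquad \alpha_{\rm B}=\sup_{\tau>0}\frac{\operatorname{mmse}(\tau)}{\tau^2}.$$
These are the limiting effective noise and the noiseless recovery threshold of Bayes-optimal AMP.

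A *first-order method* performs a fixed number of multiplications by $\boldsymbol A$ and $\boldsymbol A^\top$, interleaved with componentwise Lipschitz functions of $\boldsymbol y$ and all earlier iterates. Every such method, even one that knows the prior, has asymptotic MSE at least $\operatorname{mmse}(\tau_{\rm B}(\alpha,\sigma))$ [11], [12]. The noiseless case follows by letting $\sigma\to0$ at a fixed iteration count. In particular, no such method approaches exact recovery when $\alpha<\alpha_{\rm B}$.

## III. Recovery Thresholds in the Noiseless Case

### A. Thresholds and the Sharp Factor

Let $\sigma=0$ and $\lambda_{\rm pen}=0$. As in [7], we locate the phase transition through the fixed points of SE. A fixed point with $E>0$ and $\chi>0$ is a solution of $\mathcal R=\mathcal D=\alpha$. Let $\alpha_{\rm AS}$ be the supremum of the rates at which one exists for the log-sum profile. The dynamics are treated in Sec. IV.

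To allow other schedules and a ridge term, let $\mathcal F$ be the set of proximal operators of
$$\lambda R(x;\varepsilon)+\mu x^2/2,\qquad\lambda,\varepsilon>0,\quad\mu\ge0,\quad(1+\mu)\varepsilon^2\ge\lambda.$$
The last condition is exactly the condition for continuity. Let $\alpha_{\rm opt}$ be the infimum of the rates at which some sequence $f_t\in\mathcal F$ gives $\inf_tE_t=0$ in (5). The sequence may depend on the prior.

**Theorem 1.** *As $\omega\to0$, uniformly over priors with $\rho\le\bar\rho$,*
$$\alpha_{\rm AS}=\Lambda_*+o(\omega L),\qquad \alpha_{\rm opt}=\Lambda_*+o(\omega L),$$
$$(1-o(1))\,\omega L\le\alpha_{\rm B}\le\Lambda_0+o(\omega L).$$
*If $G$ is unimodal, then $\alpha_{\rm B}=\Lambda_0+o(\omega L)$.*

Since $\Lambda_*\ge\omega L$, adaptive smoothing is asymptotically the best continuous log-sum schedule for every prior. The next theorem compares it with all first-order methods.

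**Theorem 2.** *As $\omega\to0$, uniformly over priors with $\rho\le\bar\rho$,*
$$\alpha_{\rm AS}\le(C_*+o(1))\,\alpha_{\rm B}+\rho.$$
*If $G$ is unimodal, the term $\rho$ can be omitted. The constant is sharp:*
$$\lim_{\rho\to0}\ \sup_{G\text{ unimodal}}\frac{\alpha_{\rm AS}}{\alpha_{\rm B}}=\lim_{\rho\to0}\ \sup_{G\text{ unimodal}}\frac{\alpha_{\rm opt}}{\alpha_{\rm B}}=\frac{2\pi}{\sqrt3}-2.$$

The extremal signals spread their amplitudes evenly over many octaves, and they exhibit the constant at every density.

**Theorem 3.** *Let $G$ have density $1/(2J(1+|x|))$ on $|x|\le e^J-1$. As $J\to\infty$, uniformly in $0<\rho\le\bar\rho$,*
$$\alpha_{\rm AS},\ \alpha_{\rm opt}=\rho+(C_*+o(1))\frac\rho J\log\frac J\rho,\qquad \alpha_{\rm B}=\rho+(1+o(1))\frac\rho J\log\frac J\rho.$$

At fixed $\rho$, these thresholds tend to $\rho$, the information-theoretic limit for absolutely continuous amplitudes [20]. For $J=\sqrt{\log(1/\rho)}$ and $\rho\to0$, they are of order $\rho\sqrt{\log(1/\rho)}$, so the ratio of the $\ell_1$ threshold to either of them diverges.

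For a fixed $G$ and $\rho\to0$, Theorem 1 gives
$$\alpha_{\rm AS}\sim2\rho\log(1/\rho)\,\max_\theta\int b_*(x/\theta)^2\,G(dx).$$
The maximum is below one unless all nonzero components have the same magnitude. For the Gaussian amplitudes of [7], it is numerically about $0.30$. The corresponding coefficient is about $0.21$ for Bayes-optimal AMP and is $1$ for $\ell_1$.

### B. Scalar Risk of Thresholding

For a profile $b$ and $c>0$, put
$$r_c(x)=\mathbb E(\eta_c(x+Z)-x)^2,\qquad d_c(x)=\mathbb E\,\eta_c'(x+Z),\qquad m_c(x)=x-\mathbb E\,\eta_c(x+Z).$$
We abbreviate $\beta=c\,b(x/c)$ and $I=\mathbb I\{|x|>c\}$.

**Lemma 2.** *There is a function $\nu_c\to0$ such that, for all large $c$ and all $x$,*
$$-\nu_c\beta^2\le r_c(x)-\beta^2-I\le\nu_c\beta^2+r_c(0),$$
$$-\nu_c\beta^2\le d_c(x)-I\le\nu_c\beta^2+d_c(0).$$
*Moreover, $|m_c(x)-\beta|\le\nu_c\beta$ for $x\ge c/2$, and $r_c(0)\le\nu_cd_c(0)$.*

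*Proof.* In this proof, limits are as $c\to\infty$, uniformly in $x$. By symmetry, take $x\ge0$.

Suppose first that $x\le c/2$, so that $\beta=x$ and $I=0$. The lower bounds follow from $r_c(x)\ge x^2\,\mathbb P(|Z|\le c/2)$ and $d_c\ge0$. Since $\mathbb E\eta_c(x+Z)\ge0$, we have $r_c(x)\le x^2+q(x)$, where $q(x)=\mathbb E\eta_c(x+Z)^2$ and $q(0)=r_c(0)$. The functions $q$ and $d_c$ are smooth and even, with
$$q''(x)=\mathbb E[(Z^2-1)\eta_c(x+Z)^2],\qquad d_c''(x)=\mathbb E[(Z^3-3Z)\eta_c(x+Z)].$$
On this range $|\eta_c(x+Z)|\le2|Z|\,\mathbb I\{|Z|>c/2\}$, so both second derivatives are $o(1)$. Taylor's theorem gives the upper bounds.

Now suppose that $x\ge c/2$, and write
$$\eta_c(x+Z)-x=Z-\beta-U,\qquad U=c\,b((x+Z)/c)-\beta.$$
We claim that $\|U\|_2=o(1)\min(\beta,\beta^2)$.

If $x\le4c$, then $\beta$ is of order $c$, and $\|U\|_2=o(c)$ because $b$ is bounded and uniformly continuous. If $x>4c$, then (1) gives $|U|\le4K(c/x)^2|Z|$ on $\{|Z|\le x/2\}$, while $|U|\le2c$ always. Hence $\|U\|_2=O(c^2/x^2)$. By (1), $c^2/x^2\le K^2\beta^2/c^2\le K^2\beta/c$, which proves the claim.

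It follows that
$$r_c(x)=1+\beta^2+o(\beta^2),\qquad d_c(x)=1-\mathbb E[ZU]=1+o(\beta^2),\qquad m_c(x)=\beta+o(\beta).$$
Here $1$ may be replaced by $I$, since $1\le4\beta^2/c^2$ on $[c/2,c]$.

Finally, $r_c(0)/d_c(0)$ is the mean of $\eta_1(u)/u\in[0,1]$ under the density proportional to $u\,\eta_1(u)e^{-c^2u^2/2}$ on $(1,\infty)$. This density concentrates at $u=1$, where $\eta_1$ vanishes. ∎

Put $c=\theta/\tau$ and average over $x=X/\tau$, keeping the atom at zero separate in the lower bound for $\mathcal D$. For large $c$, with $B$ and $T$ evaluated at $\theta$, we obtain
$$(1-\nu_c)c^2B+T\le\mathcal R\le(1+\nu_c)c^2B+T+r_c(0),\tag{7}$$
$$T-\nu_cc^2B+(1-\rho)d_c(0)\le\mathcal D\le T+\nu_cc^2B+d_c(0).\tag{8}$$
We also have
$$r_c(0)\le d_c(0)\le\mathbb E[Z^2;|Z|>c]=o(\omega)\qquad(c\ge c_+).\tag{9}$$

### C. Lower Bound for Continuous Log-Sum Schedules

**Lemma 3.** *There are $\tau_*>0$ and $a_*=\Lambda_*-o(\omega L)$ such that*
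$$\mathbb E\big(f(X+\tau Z)-X\big)^2\ge a_*\tau_*^2\qquad\text{for all }f\in\mathcal F,\ \tau\ge\tau_*.$$

*Proof.* Let $b=b_*$ and $c=c_-$. We first prove that, for every $f\in\mathcal F$ and $\tau>0$, with $\theta=c\tau$,
$$\mathbb E\big(f(X+\tau Z)-X\big)^2\ge(1-o(1))\,\theta^2B(\theta)+\tau^2T(\theta).\tag{10}$$
Both $\mathcal F$ and $\omega$ are invariant under rescaling, so we may take $\tau=1$.

Put $\kappa=1/(1+\mu)$, $\vartheta=\lambda/\varepsilon$, and $\tilde\varepsilon=\varepsilon/\kappa\ge\vartheta$. The odd function $f$ vanishes on $[0,\vartheta]$. For $h>\vartheta$, the value $v=f(h)/\kappa$ solves
$$h=v+\frac{\vartheta\tilde\varepsilon}{v+\tilde\varepsilon}.$$
The right side increases in $\tilde\varepsilon$, and it increases in $v$ with slope at most one. Therefore
$$0\le f\le\kappa\eta_\vartheta\ \text{ on }[0,\infty),\qquad f'(h)\ge\kappa\,\mathbb I\{|h|>\vartheta\}.$$

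For $x>0$, let $r=\mathbb E(f(x+Z)-x)^2$ and $m=x-\mathbb Ef(x+Z)$. The identity
$$\mathbb Ef(x+Z)=\int_0^\infty f(h)[\phi(h-x)-\phi(h+x)]\,dh$$
has a nonnegative kernel, so upper bounds for $f$ on $[0,\infty)$ give lower bounds for $m$. In particular, $m\ge(1-\kappa)x$.

Let $\pi_0=\mathbb P(|x+Z|\le\vartheta)$, so that $\pi_0\le r/x^2$. By the Cauchy–Schwarz inequality and Gaussian integration by parts,
$$\operatorname{Var}f(x+Z)\ge(\mathbb Ef'(x+Z))^2\ge\kappa^2(1-\pi_0)^2\ge1-2(1-\kappa)-2\pi_0.$$
Hence
$$(1+2/x^2)\,r\ge1+m^2-2(1-\kappa).\tag{11}$$
We will also use $x^{-2}\le4\beta^2/c^4$ for $x\ge c$, which follows from (1). There are three cases.

*Case 1: $\kappa\le1/c$.* Then
$$r\ge(1-1/c)^2x^2\ge(1-2/c)\beta^2+I.$$
Averaging gives (10).

*Case 2: $\vartheta\ge c$.* We show again that $r\ge(1-o(1))\beta^2+I$. For $x\le c/2$, use $r\ge x^2\,\mathbb P(|Z|\le c/2)$.

For $x\ge c/2$, note that $\eta_\vartheta\le\eta_c$ on $[0,\infty)$, because $b(u)/u$ is nonincreasing. Thus
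$$m\ge m_c+(1-\kappa)(x-m_c),$$
where $m_c=(1+o(1))\beta$ and $m_c\le\min(x,c)$. If $x\le2c$, then $\beta\ge c/4$ and $I=o(\beta^2)$, so $r\ge m_c^2$ suffices. If $x>2c$, then
$$m_c(x-m_c)\ge m_cx/2\ge(1-o(1))c^2/4\ge1.$$
Consequently $m^2\ge m_c^2+2(1-\kappa)$, and (11) gives
$$r\ge(1-2/x^2)(1+m_c^2)\ge1+(1-o(1))\beta^2.$$

*Case 3: $\kappa>1/c$ and $\vartheta<c$.* Since $(1-\kappa)^2x^2-2(1-\kappa)\ge-x^{-2}$, inequality (11) gives $r\ge1-3/x^2\ge1-\beta^2$ for $x>c$. The nonzero components therefore contribute at least $T(c)-c^2B(c)$ to the risk. The zero components contribute at least
$$(1-\bar\rho)\,c^{-2}\,\mathbb P(|Z|>c+1)\ge\omega\exp\big((2-o(1))L^{3/4}\big).$$
This exceeds $2C_*\omega L\ge2c^2B(c)$, which completes the proof of (10).

Now choose $\theta_*$ with $LB(\theta_*)+T(\theta_*)\ge\Lambda_*-\omega$, and put $\tau_*=\theta_*/c$. For $\theta\ge\theta_*$,
$$T(\theta_*)-T(\theta)\le\theta^2H(\theta)/\theta_*^2\le\theta^2B(\theta)/\theta_*^2.$$
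So for $\tau\ge\tau_*$, the right side of (10) is at least
$$(1-o(1)-c^{-2})\,\theta^2B(\theta)+\tau_*^2T(\theta_*).$$
Since $\theta^2B(\theta)$ is nondecreasing, this is at least
$$\tau_*^2\big[(1-o(1))LB(\theta_*)+T(\theta_*)\big]\ge\tau_*^2\,(\Lambda_*-o(\omega L)).\qquad∎$$

### D. Lower Bound for the Bayes Risk

Let $\iota=1$ if $G$ is unimodal, and $\iota=0$ otherwise.

**Lemma 4.** *Uniformly in $\tau>0$, with $\theta=c_-\tau$,*
$$\tau^{-2}\operatorname{mmse}(\tau)\ge(1-o(1))\,LH(\theta)+\iota\,T(\theta)-o(\omega).$$

*Proof.* Take $\tau=1$, $c=c_-$, and $s=L^{1/4}$. Let $f$ be the posterior mean, and put $r(x)=\mathbb E(f(x+Z)-x)^2$.

If $0<|x|\le c$ and $|h-x|\le s$, then $\phi(h-x)/\phi(h)\le e^{(c+s)^2/2}$. A change of measure and Markov's inequality give
$$\mathbb P\big(|f(x+Z)|>|x|/L\big)\le\mathbb P(|Z|>s)+e^{(c+s)^2/2}L^2r(0)/x^2.$$
Hence
$$r(x)\ge(1-o(1))x^2-L^2e^{(c+s)^2/2}r(0).$$
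Integrate this over $\{1/L<|X|\le c\}$, an event of probability at most $L^2c^2H(c)\le L^3\omega$. The negative term totals at most
$$L^5\omega\,e^{(\sqrt L-s)^2/2}\,r(0)=o(1)\,r(0),$$
and is absorbed by the contribution $(1-\rho)r(0)$ of the zero components. Since $\mathbb E[X^2;|X|\le1/L]\le\omega/L^2$, we get
$$\mathbb E[r(X);|X|\le c]\ge(1-o(1))\,c^2H(c)-\omega/L^2.\tag{12}$$
This proves the lemma when $\iota=0$.

For unimodal $G$, we use the van Trees inequality [21]. For a nonzero Lipschitz function $\psi$ with compact support, it gives
$$\int r\psi^2\ge\frac{(\int\psi^2)^2}{\int\psi^2+4\int\psi'^2}\ge\int\psi^2-4\int\psi'^2.$$
For a bounded interval $Q$, the choice $\psi(x)=\min\{1,\operatorname{dist}(x,Q^c)\}$ yields $\int_Qr\ge|Q|-10$.

Let $g$ be the density of $\rho G$. For $y>0$, the set $\{x>c:g(x)>y\}$ is a bounded interval, and it is empty when $y\ge g(c)$. Integrating over $y$, and doing the same on the negative half-line, gives
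$$\mathbb E[r(X);|X|>c]\ge T(c)-10\,(g(c)+g(-c)).$$
Unimodality also gives $c^2H(c)\ge(g(c)+g(-c))c^3/3$. The subtracted term is therefore at most $30\omega/c=o(\omega)$. Adding (12) completes the proof. ∎

### E. Proofs of the Theorems

*Proof of Theorem 1.* **Step 1: the thresholds $\alpha_{\rm opt}$ and $\alpha_{\rm B}$.** For any fixed profile, (7), (9), and $B\le C_b\omega$ give
$$\sup_\tau\mathcal R(\tau,c_+\tau)\le\Lambda_b+o(\omega L).\tag{13}$$
At any rate above this bound, the schedule $\theta_t=c_+\tau_t$ makes $E_t$ decay geometrically. Thus $\alpha_{\rm opt}\le\Lambda_*+o(\omega L)$.

Conversely, letting $\mu\to\infty$ in Lemma 3 gives $E_0\ge a_*\tau_*^2$. If $\alpha\le a_*$, then $E_t\ge a_*\tau_*^2$ implies $\tau_t\ge\tau_*$, and hence $E_{t+1}\ge a_*\tau_*^2$ for every choice of $f_t\in\mathcal F$. Therefore $\alpha_{\rm opt}\ge a_*$.

The left side of (13) is at least $\alpha_{\rm B}$. Taking $b=b_p$ and using (4), we find $\alpha_{\rm B}\le\Lambda_0+(2/p+o(1))\omega L$ for every fixed $p$. This proves the upper bound on $\alpha_{\rm B}$. Both lower bounds follow by taking the supremum in Lemma 4.

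**Step 2: fixed points have a large ratio $\theta/\tau$.** From now on $b=b_*$. Fix $c_0\ge1$. We show that, for sufficiently small $\omega$,
$$\mathcal R(\tau,\theta)<\mathcal D(\tau,\theta)\qquad\text{whenever }c=\theta/\tau\le c_0.\tag{14}$$
Let $V(h)=c\,b(h/c)$ and $F_c=(r_c-d_c)/c^2$. Since $r_c(x)-d_c(x)=\mathbb E[V(x+Z)^2-ZV(x+Z)]$, we have
$$F_c(x)=\int_{\mathbb R}b(h/c)^2\phi(h-x)\,dh+\int_0^\infty\frac{V(h)}{c^2}\,[\phi'(x+h)-\phi'(x-h)]\,dh.$$
By (1), $b(h/c)^2\le\min(1,c_0^2/h^2)$, and $0\le V(h)/c^2\le1/h$ for $h>0$. On $0<h\le1$, the mean value theorem applied to the bracket cancels the factor $1/h$. It follows that $F_c$ and $F_c'$ are bounded and that $F_c(x)\to0$ as $|x|\to\infty$, all uniformly in $0<c\le c_0$.

The product $V\eta_c$ is nonnegative, and it is at least $c^2/4$ on $\{|h|>2c_0\}$. Hence
$$F_c(0)=-c^{-2}\,\mathbb E[V(Z)\eta_c(Z)]\le-\zeta,\qquad\zeta=\tfrac14\mathbb P(|Z|>2c_0).$$
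We can therefore choose $u\in(0,1)$, depending only on $c_0$ and $\bar\rho$, so that $F_c\le0$ on $\{|x|\le u\}$ and $F_c\le(1-\bar\rho)\zeta/2$ on $\{|x|\ge1/u\}$. The probability that $u<|X|/\tau<1/u$ is at most $u^{-4}\omega$. Thus
$$\mathbb EF_c(X/\tau)\le-(1-\bar\rho)\zeta/2+O(\omega)<0,$$
which is (14).

**Step 3: the threshold $\alpha_{\rm AS}$.** Suppose that $\mathcal R=\mathcal D=\alpha$. By (14), $c\to\infty$ uniformly over such points as $\omega\to0$, so (7) and (8) apply with $\nu_c=o(1)$. The upper bound in (7), the lower bound in (8), and $r_c(0)\le\nu_cd_c(0)$ give
$$(1-\bar\rho-\nu_c)\,d_c(0)\le(1+2\nu_c)\,c^2B.$$
Hence $r_c(0)=o(c^2B)$, and
$$\alpha\le(1+o(1))\,c^2B+T.$$
If $c\le c_+$, this is at most $\Lambda_*+o(\omega L)$. If $c>c_+$, the other two bounds in (7) and (8) give $(1-2\nu_c)c^2B\le d_c(0)=o(\omega)$. Then $\alpha\le\rho+o(\omega)\le\Lambda_*+o(\omega)$.

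For the converse, consider the continuous function $\theta\mapsto(\mathcal R-\mathcal D)(\tau_*,\theta)$. It is negative at $\theta=\tau_*$ by (14), and it tends to $\mathbb EX^2/\tau_*^2>0$ as $\theta\to\infty$. A zero of this function is a fixed point at the rate $\alpha=\mathcal R(\tau_*,\theta)$, which is at least $a_*$ by Lemma 3. ∎

*Proof of Theorem 3.* For this prior,
$$B(\theta)=\frac\rho J\int_0^{(e^J-1)/\theta}\frac{b_*(u)^2}{u+1/\theta}\,du\le\frac{C_*\rho}{2J},$$
with asymptotic equality at $\theta=\log J$ by dominated convergence. Replacing $b_*(u)$ by $u\,\mathbb I\{u\le1\}$ gives the same statement for $H$, with $1$ in place of $C_*$. Hence $\omega\sim\rho/(2J)$ and $\omega L\sim(\rho/J)\log(J/\rho)$.

We also have $T\le\rho$ and
$$T(\log J)=\rho-\frac\rho J\log(1+\log J)=\rho-o(\omega L).$$
Therefore $\Lambda_*=\rho+(C_*+o(1))\omega L$ and $\Lambda_0=\rho+(1+o(1))\omega L$. Since $G$ is unimodal, Theorem 1 gives the result. ∎

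*Proof of Theorem 2.* Lemma 1 gives $\Lambda_*\le C_*\omega L+\rho$, and Theorem 1 gives $\omega L\le(1+o(1))\alpha_{\rm B}$. This proves the first bound. For unimodal $G$, (4) and Theorem 1 give
$$\alpha_{\rm AS}\le\alpha_{\rm B}+(C_*-1+o(1))\,\omega L\le(C_*+o(1))\,\alpha_{\rm B},$$
and the same holds for $\alpha_{\rm opt}$.

For sharpness, take $J=\sqrt{\log(1/\rho)}$ in Theorem 3. Then $J^{-1}\log(J/\rho)\to\infty$, so both ratios tend to $C_*$. ∎

## IV. Dynamics and Guarantees in the Noisy Case

We now analyze the recursion (6), whose updates use neither the prior nor the noise level. It only has to start from a large enough susceptibility. The theorem covers every profile, and adaptive log-sum smoothing is the case $C_b=C_*$.

**Theorem 4.** *Fix a profile $b$, a step $\gamma\in(0,1)$, and $\delta>0$. There is $\omega_0>0$, depending only on these and on $\bar\rho$, such that the following holds whenever $\omega\le\omega_0$. Consider the SE (5)–(6) with $\chi_0\ge2L(\sigma^2+\mathbb EX^2)$, and put*
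$$a=\frac{1-\gamma}{1+\delta}\,\alpha.$$

*(a) If $\sigma=0$, $\lambda_{\rm pen}=0$, and $a\ge\Lambda_b$, then $E_t\le\chi_0(1-\gamma^2)^t$ for all $t$.*

*(b) Let $\sigma\ge0$ and $\alpha_0>0$. Suppose that $a\ge C_b\alpha_0+\rho$, or that $G$ is unimodal and $a\ge\max(C_b\alpha_0,\rho)$. Then the recursion with $\lambda_{\rm pen}=0$ satisfies*
$$\inf_t\tau_t\le\tau_{\rm B}(\alpha_0,\sigma).$$

*(c) Under the assumptions of (b) with $\sigma>0$, there is $\lambda_{\rm pen}>0$ for which SE has a fixed point with $\tau\le\tau_{\rm B}(\alpha_0,\sigma)$.*

*Proof.* In all cases $a\ge\rho\ge\omega$. Write $\tau_{\rm B}=\tau_{\rm B}(\alpha_0,\sigma)$. Put $\underline\theta=0$ in (a), and $\underline\theta=c_-\tau_{\rm B}$ in (b) and (c).

**Step 1: a bound at every threshold above $\underline\theta$.** We claim that
$$L\sigma^2/\theta^2+LB(\theta)+T(\theta)\le(1+o(1))\,a\qquad(\theta>\underline\theta).\tag{15}$$
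In (a), this is the definition of $\Lambda_b$. In the other cases, $\sigma^2+\operatorname{mmse}(\tau)<\alpha_0\tau^2$ for all $\tau>\tau_{\rm B}$, so Lemma 4 gives
$$L\sigma^2/\theta^2+LH(\theta)+\iota T(\theta)\le\alpha_0+o(a)\qquad(\theta>\underline\theta).$$
Apply this at $W\theta\ge\theta$, multiply by $W^2$, and take expectations. By Lemma 1,
$$L\sigma^2/\theta^2+LB(\theta)+\iota\,\mathbb E[W^2T(W\theta)]\le C_b\alpha_0+o(a).$$
In particular, $B(\theta)=O(a/L)=o(a)$. If $\iota=1$, then (3) gives $T(\theta)\le\mathbb E[W^2T(W\theta)]+o(a)$. If $\iota=0$, we use $T\le\rho$. Either way, (15) follows.

**Step 2: an invariant region.** Let $\lambda_{\rm pen}=0$, and consider the conditions
$$c=\theta/\tau\ge c_+,\qquad c^2B(\theta)\le2\alpha.\tag{16}$$
They hold initially, by the choice of $\chi_0$ and because $\theta_0^2B(\theta_0)\le\mathbb EX^2\le\alpha\tau_0^2$. Suppose that they hold at a state $(\tau,\theta)$ with $\theta>\underline\theta$, and let $(\tau',\theta')$ be the next state.

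By (8), (9), (15), and (16),
$$\mathcal D\le T+2\nu_c\alpha+o(\omega)\le a+o(\alpha)\le(1-\gamma)\alpha.\tag{17}$$
Since $\theta'^2=\theta^2(1-\gamma+\gamma\mathcal D/\alpha)$, it follows that
$$(1-\gamma)\theta^2\le\theta'^2\le(1-\gamma^2)\theta^2.\tag{18}$$

Next, (7), (9), (15), and $c^2\ge L$ give
$$\frac{L\alpha\tau'^2}{\theta^2}=\frac{L\sigma^2}{\theta^2}+\frac L{c^2}\mathcal R\le(1+o(1))\,a.\tag{19}$$
Combining (18) and (19), we obtain
$$\theta'^2/\tau'^2\ge(1+\delta-o(1))L\ge c_+^2.$$

Finally, (7) and the monotonicity in Lemma 1 give
$$\alpha\tau'^2\ge\tau^2\mathcal R\ge\tfrac12\theta^2B(\theta)\ge\tfrac12\theta'^2B(\theta').\tag{20}$$
Thus (16) also holds at $(\tau',\theta')$.

**Step 3: conclusion.** If $\underline\theta=0$, then (16) and (18) hold at all times, and
$$E_t\le\alpha\tau_t^2\le\alpha\theta_t^2\le\chi_0(1-\gamma^2)^t.$$
If $\underline\theta>0$, then by (18) there is a first time $t$ with $\theta_t\le\underline\theta$. At that time $\tau_t\le\theta_t/c_+<\tau_{\rm B}$. This proves (a) and (b).

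For (c), note that $\tau_{\rm B}>0$, and fix $\theta=c_+\tau_{\rm B}>\underline\theta$. The derivation of (19) used only the first condition in (16). It shows that the continuous map $\tau\mapsto\tau'$ sends $(0,\tau_{\rm B}]$ into $[\sigma/\sqrt\alpha,\tau_{\rm B}]$, so the map has a fixed point in the latter interval.

At that point, the first two inequalities in (20) give $c^2B(\theta)\le2\alpha$. Hence $k=\mathcal D/\alpha<1$ by (17). The choices $\lambda_{\rm pen}=\alpha\theta^2(1-k)>0$ and $\chi=\alpha\theta^2k$ make it a fixed point of (5)–(6). ∎

Part (b) says that, at a rate of about $C_*\alpha_0$ (plus $\rho$ in general), log-sum AMP produces an effective observation $\boldsymbol h^{[t]}$ at least as accurate as that of Bayes-optimal AMP at rate $\alpha_0$. The best iterate can be selected from the data, because $\|\boldsymbol z^{[t]}\|_2^2/(\alpha M)\to\tau_t^2$ [19].

This is a guarantee on the effective noise, and it has two consequences for the error. One final application of the posterior mean gives an MSE no larger than that of any first-order method at rate $\alpha_0$. Without that step, the prediction error satisfies
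$$\inf_t\,(\sigma^2+E_t)\le\frac\alpha{\alpha_0}\big(\sigma^2+\operatorname{mmse}(\tau_{\rm B})\big).$$

The constant $C_*$ cannot be lowered by requiring $\sigma>0$. For $\alpha\le a_*$, Lemma 3 keeps $\tau_t\ge\tau_*$ at every noise level. On the other hand, $\tau_{\rm B}^2\le\sigma^2/(\alpha_0-\alpha_{\rm B})$ whenever $\alpha_0>\alpha_{\rm B}$. The extremal priors in Theorem 2, with sufficiently small $\sigma$, therefore show sharpness.

## V. Discussion and Future Work

In the limit $\omega\to0$, the choice $\varepsilon=\sqrt\lambda$ already achieves the best threshold available to continuous log-sum AMP. Tuning the schedule or adding a ridge term gains at most $o(\omega L)$. For unimodal amplitudes, replacing the algorithm by any first-order method saves at most the factor $C_*$, or about $39\%$ of the measurements.

The last limit also applies to the ADMM iterations of [7], for $\alpha<1$, $\Delta_\varepsilon>0$, any deterministic schedule, and a number of iterations independent of $N$. Their matrix inverses can be approximated in operator norm by polynomials in $\boldsymbol A\boldsymbol A^\top$ or $\boldsymbol A^\top\boldsymbol A$, so their iterates are limits of first-order methods.

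The factor $C_*$ comes from the shape of the log-sum bias, and continuity alone does not force it. By Theorem 4, the Lipschitz rules (2), run with the same update (6), replace it by at most $1+2/p$.

Several cases are not covered. Our error terms vanish slowly, so the formulas should not be read as accurate values for Gaussian amplitudes at moderate density. The convergence proof needs damping and does not treat $\gamma=1$, and Theorem 4(c) proves only that a good fixed point exists. It also remains open whether ADMM attains $\Lambda_*$ under a sufficiently slow schedule.
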